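# AVERAGING RANDOM PROJECTION AS AN EXACT PENALTY: A SHORT PROOF OF ALMOST SURE CONVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Incremental Constraint Averaging Projection Method (ICAPM) of Liu, Gu, and Wang follows each stochastic subgradient step by an average of projections onto sampled constraints. We give a short, self-contained proof of their theorem that the iterates converge almost surely to an optimal solution. Completing a square shows that ICAPM obeys the basic inequality of an unconstrained subgradient method for an exact penalty function. Summing this inequality until the iterates leave a ball then proves the theorem. No recursion for the feasibility error and no martingale convergence theorem is needed. The same proof works when linear regularity is replaced by the existence of Lagrange multipliers.

***Index Terms***— Stochastic Optimization, Random Projection Method, Exact Penalty, Almost Sure Convergence

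## 1. INTRODUCTION

Many problems in learning and signal processing combine a noisy objective with a long list of simple constraints. They take the form

$$
\min_x\ \Big\{F(x)=\mathbf E[f(x;v)]\Big\}\qquad\text{s.t. } x\in X=\cap_{i=1}^m X_i, \tag{1}
$$

where $F:\Re^n\to\Re$ is convex and the sets $X_i$ are closed and convex. Random projection methods avoid projecting onto $X$ by using one sampled set per iteration (see [3, 4]). Liu, Gu, and Wang [1] proposed ICAPM, which averages several such projections. Their main theorem [1, Theorem 1] asserts almost sure convergence to an optimal solution.

The difficulty is that the iterates are infeasible, so the objective gap in the usual subgradient inequality can be negative. The proof sketched in [1] handles this with the coupled supermartingale convergence theorem of Wang and Bertsekas [4]. The simplest full proof we know is that of Wang, Chen, Liu, and Gu [2, Section 3]. Through two lemmas and a distance inequality from [4], it derives one recursion for the optimality error and another for the feasibility error. It then applies a supermartingale convergence argument based on [4, 6]. The related analysis in [5], which builds on Nedić [3], also controls the feasibility error separately and uses the Robbins–Siegmund theorem [6].

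In this paper, we replace the two recursions by one deterministic inequality, and the convergence theorems by one telescoping sum. In that inequality the gradient sample and the constraint samples occur in separate terms, both evaluated at the current iterate. Its conditional expectation can therefore be read off at once.

The ingredients have precedents. Absorbing infeasibility into a negative quadratic term is done in [2, 3]. Bertsekas [7] used exact distance penalties to design incremental projection-like methods; here the algorithm is unchanged and the penalty appears only in the proof. Our first-exit estimate follows the classical proofs of the maximal inequalities of Kolmogorov and Ville (see [9] for a recent use of the latter in stochastic iterations). Showing that iterates approach the solutions and then become trapped is a known strategy in stochastic approximation (see [8]). Our contribution is the penalty form of the projection inequality and the short proof that results from combining these ideas.

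**Outline** Section 2 fixes notation, and Section 3 derives the one-step inequality. Section 4 proves the main theorem and then treats the variance and rate bounds of [1]. Section 5 applies the proof under other hypotheses.

## 2. PRELIMINARIES

We use the following notation.

- $\Pi_C$ is the Euclidean projection onto a nonempty closed convex set $C$, and $d(x,C)=\|x-\Pi_Cx\|$.
- $F^*$ is the optimal value of (1) and $X^*$ is the closed convex set of optimal solutions. As in [1], $X^*$ is assumed nonempty.
- The initial point $x_0$, stepsizes $\alpha_k>0$, and batch sizes $M_k\ge1$ are deterministic.
- $g_k=\widetilde\nabla f(x_k;v_k)$ is the sample subgradient at iteration $k$.
- $\mathscr F_k$ is the $\sigma$-field generated by the samples drawn before iteration $k$. In particular, $x_k$ is $\mathscr F_k$-measurable.

We need one standard property of projections:

$$
\|\Pi_Cy-z\|^2\le\|y-z\|^2-\|y-\Pi_Cy\|^2,\qquad z\in C. \tag{2}
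$$

It is a rearrangement of $\langle y-\Pi_Cy,\,z-\Pi_Cy\rangle\le0$.

## 3. ICAPM ALGORITHM AND ITS ONE-STEP INEQUALITY

> **Algorithm 1: ICAPM [1].** For $k=0,1,2,\ldots$
>
> **(1)** Draw $g_k$.
>
> **(2)** Draw $\omega_{k,1},\ldots,\omega_{k,M_k}$ uniformly from $X_1,\ldots,X_m$, independently of each other and of all previous samples.
>
> **(3)** Set
> $$x_{k+1}=\frac1{M_k}\sum_{j=1}^{M_k}\Pi_{\omega_{k,j}}(x_k-\alpha_kg_k). \tag{3}$$

A step projected onto $C$ satisfies the same estimate as an unprojected step with the penalty $\lambda\,d(\cdot,C)$ added to the objective. This holds for every $\lambda$, so we may choose $\lambda$ later.

**Lemma 1** (Projection as Penalty)**.** *Let $C$ be closed and convex, $z\in C$, $x,g\in\Re^n$, and $\alpha,\lambda\ge0$. Then $p=\Pi_C(x-\alpha g)$ satisfies*

$$
\|p-z\|^2\le\|x-z\|^2-2\alpha\big[\langle g,x-z\rangle+\lambda\,d(x,C)\big]+\alpha^2(\|g\|+\lambda)^2. \tag{4}
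$$

*Proof.* Put $r=\|x-p\|\ge d(x,C)$. Expanding (2) at $y=x-\alpha g$ gives

$$
\|p-z\|^2\le\|x-z\|^2-2\alpha\langle g,x-z\rangle+2\alpha\|g\|r-r^2 .
$$

Since $\big(r-\alpha(\|g\|+\lambda)\big)^2\ge0$, the last two terms sum to at most $\alpha^2(\|g\|+\lambda)^2-2\alpha\lambda r$. □

Average (4) over the sampled sets. By convexity of $\|\cdot\|^2$, on every sample path and for every $z\in X$,

$$
\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2\alpha_k\Big[\langle g_k,x_k-z\rangle+\frac{\lambda}{M_k}\sum_{j=1}^{M_k}d(x_k,\omega_{k,j})\Big]+e_k, \tag{5}
$$

where $e_k=\alpha_k^2(\|g_k\|+\lambda)^2$.

## 4. CONVERGENCE ANALYSIS

### 4.1. Convergence

**Assumption 1.** *(Hypotheses of [1])*

*(a) $F$ is convex with subgradients bounded by $L$, and $\mathbf E\|g_k\|^2\le D^2$ for all $k$.*

*(b) The constraints are linearly regular: for some $\eta>0$ and all $x$,*

$$
d(x,X)^2\le\eta\max_i d(x,X_i)^2. \tag{6}
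$$

*(c) $\mathbf E[g_k\mid\mathscr F_k]\in\partial F(x_k)$ almost surely.*

The bound on the samples in (a) is implicit in [1], and is explicit in a stronger form in [2, Assumption 1(c)]. It cannot be dropped. For example, let $F=0$, $X_i=\Re$, and $\alpha_k=(k+1)^{-2/3}$. If the $g_k$ are independent and symmetric with $\mathbf P(|g_k|>t)=t^{-3/2}$ for $t\ge1$, the Borel–Cantelli lemma gives $|x_{k+1}-x_k|>1$ infinitely often. None of the sets $X_i$, $X$, $X^*$ is assumed bounded.

**Theorem 1** (Almost Sure Convergence [1])**.** *Under Assumption 1, if*

$$
\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty, \tag{7}
$$

*then with probability 1 the iterates (3) have a limit, and this limit belongs to $X^*$.*

*Proof.* **The penalty.** Take $\lambda=(L+1)m\sqrt\eta$. By (6) and the $L$-Lipschitz continuity of $F$,

$$
\Phi(x):=F(x)-F^*+\frac\lambda m\sum_{i=1}^m d(x,X_i)\ \ge\ \big(F(\Pi_Xx)-F^*\big)+d(x,X). \tag{8}
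$$

Thus the continuous function $\Phi$ is nonnegative and vanishes only on $X^*$. For $z\in X^*$, condition (c) and uniform sampling show that the bracket in (5) has conditional mean at least $\Phi(x_k)$ given $\mathscr F_k$.

**The sum.** Let $R>0$, let $\tau$ be an almost surely finite stopping time, and put $z=\Pi_{X^*}x_\tau$. Let $\nu\le\infty$ be the first $k\ge\tau$ with $\|x_k-z\|>R$. The event $A_k=\{\tau\le k<\nu\}$ lies in $\mathscr F_k$. On this event, $z$ is $\mathscr F_k$-measurable and $\|x_k-z\|\le R$. We may therefore multiply (5) by $\mathbf 1_{A_k}$ and take expectations:

$$
\mathbf E\Big[\mathbf 1_{A_k}\big(\|x_{k+1}-z\|^2-\|x_k-z\|^2+2\alpha_k\Phi(x_k)\big)\Big]\le\mathbf E[\mathbf 1_{A_k}e_k].
$$

Sum over $k<K$. The squared distances telescope to at least $R^2\mathbf 1_{\{\nu\le K\}}-d(x_\tau,X^*)^2$. Letting $K\to\infty$ gives

$$
R^2\,\mathbf P(\nu<\infty)+2\,\mathbf E\sum_{\tau\le k<\nu}\alpha_k\Phi(x_k)\ \le\ \mathbf E\,d(x_\tau,X^*)^2+\mathbf E\sum_{k\ge\tau}e_k. \tag{9}
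$$

Here $\mathbf Ee_k\le(D+\lambda)^2\alpha_k^2$ is summable. We use (9) twice.

**A large ball.** Take $\tau=0$. The right side of (9) is finite and independent of $R$, so $\mathbf P(\nu=\infty)\to1$ as $R\to\infty$. Hence, almost surely, $\{x_k\}$ is bounded and $\sum_k\alpha_k\Phi(x_k)<\infty$. Since $\sum_k\alpha_k=\infty$, we have $\Phi(x_k)\to0$ along a subsequence. Therefore $\{x_k\}$ almost surely has a cluster point in $X^*$.

**A small ball.** Fix any $R>0$, and let $\tau$ be the first $k\ge N$ with $d(x_k,X^*)\le1/N$. We have just shown that $\tau$ is almost surely finite. If $\nu=\infty$, all iterates from time $\tau$ onward lie within $2R$ of each other. So (9) gives

$$
\mathbf P\Big(\limsup_{j,k\to\infty}\|x_j-x_k\|>2R\Big)\le\frac1{R^2}\Big(\frac1{N^2}+\sum_{k\ge N}\mathbf Ee_k\Big)\xrightarrow[N\to\infty]{}0 .
$$

Taking $R=1,\frac12,\frac13,\ldots$ shows that $\{x_k\}$ is almost surely Cauchy. Its limit is its cluster point in $X^*$. □

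This completes the proof of the main theorem; nothing below is needed for it. The argument uses only that each $\omega_{k,j}$ is uniform given $\mathscr F_k$. The sets in a batch may therefore depend on one another and on $g_k$.

### 4.2. Convergence Stability

For completeness, we also prove the variance bound [1, Theorem 2], with the constants $16,64,2$ reduced to $2,2,1$. For a random vector $U$, write $Var[U]=\mathbf E\|U-\mathbf EU\|^2$.

**Theorem 2** (Reduced Variance)**.** *If $\|g_k\|\le D$ almost surely, then Algorithm 1 satisfies*

$$
Var[x_{k+1}\mid\mathscr F_k]\le\frac2{M_k}\,d(x_k,X)^2+\Big(\frac2{M_k}+1\Big)D^2\alpha_k^2 .
$$

*Proof.* Let $y=x_k-\alpha_kg_k$ and $Q=\frac1m\sum_i\Pi_{X_i}$. Given $\mathscr F_k$ and $g_k$, the projections in (3) are independent, have mean $Qy$, and lie within $d(y,X)\le d(x_k,X)+\alpha_kD$ of $y$. Their average thus has variance at most $2\big(d(x_k,X)^2+\alpha_k^2D^2\big)/M_k$. Since $Q$ is nonexpansive,

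$$
Var[Qy\mid\mathscr F_k]\le\mathbf E\big[\|Qy-Qx_k\|^2\mid\mathscr F_k\big]\le\alpha_k^2D^2 .
$$

Add the two bounds by the law of total variance. □

### 4.3. Convergence Rate with High Probability

Inequality (5) also gives the rate in [1, Theorem 3], whose hypotheses need two adjustments. First, no strongly convex function has bounded subgradients on all of $\Re^n$, so we require the bound only along the iterates. Second, the modulus $\sigma$ must then be bounded below. Indeed, for $F(x)=\sigma x^2/2$ on $\Re$ with $\sigma<1/2$ and $x_0\ne0$, the stepsize $1/(k+1)$ gives a squared error of order $k^{-2\sigma}$.

**Theorem 3** (Convergence Rate)**.** *Let (6) hold and let $F$ be $\sigma$-strongly convex with $\sigma>1/2$, so that $X^*=\{x^*\}$. In Algorithm 1, suppose that $g_k\in\partial F(x_k)$, $\|g_k\|\le D$, and $\alpha_k=1/(k+1)$. There is a constant $C_1$, independent of $T$ and $\{M_k\}$, such that*

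$$
\|x_k-x^*\|^2\le\frac{C_1}{k+1},\qquad 0\le k\le T, \tag{10}
$$

*with probability at least $\prod_{k=1}^T\max\{0,\,1-4m/M_k\}$.*

*Proof.* We may assume $\sigma\le1$. By optimality, some $s\in\partial F(x^*)$ satisfies $\langle s,x-x^*\rangle\ge0$ for all $x\in X$. Strong convexity then gives

$$
\langle g_k,x_k-x^*\rangle\ge\sigma\|x_k-x^*\|^2-\|s\|\,d(x_k,X).
$$

Among the sets farthest from $x_k$, take the one of least index. Let $G_k$ be the event that this set is drawn at least $M_k/(2m)$ times in batch $k$. Chebyshev's inequality gives $\mathbf P(G_k\mid\mathscr F_k)\ge1-4m/M_k$, so $G_1\cap\cdots\cap G_T$ has at least the stated probability.

Take $\lambda=2m\sqrt\eta\,\|s\|$ and $c=(D+\lambda)^2$. On $G_k$, inequalities (5) and (6) give

$$
\|x_{k+1}-x^*\|^2\le\Big(1-\frac{2\sigma}{k+1}\Big)\|x_k-x^*\|^2+\frac c{(k+1)^2}.
$$

Let $C_1=\max\{2(\|x_0-x^*\|+D)^2,\ c/(2\sigma-1)\}$. Then (10) holds for $k=0,1$. If it holds for some $k\ge1$, the right side above is at most $C_1k/(k+1)^2\le C_1/(k+2)$. Induction finishes the proof. □

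## 5. APPLICATIONS OF THE PROOF

### 5.1. Convergence without Linear Regularity

In proving Theorem 1, we used (a) and (b) only to bound $\mathbf E\|g_k\|^2$ and to make $\Phi$ nonnegative with zero set $X^*$. Both facts hold in other settings.

**Corollary 1.** *Let $F$ be convex, and let Assumption 1(c) and (7) hold. Suppose that $\mathbf E[\|g_k\|^2\mid\mathscr F_k]\le B^2(1+\|x_k\|^2)$. Suppose also that some $x^*\in X^*$ has Lagrange multipliers, meaning vectors $u_i$ normal to $X_i$ at $x^*$ with $-\sum_iu_i\in\partial F(x^*)$. Then the conclusion of Theorem 1 holds.*

*Proof.* Normality gives $\langle u_i,x-x^*\rangle\le\langle u_i,x-\Pi_{X_i}x\rangle$, so

$$
F(x)-F^*\ge-\sum_i\|u_i\|\,d(x,X_i).
$$

With $\lambda=m(1+\max_i\|u_i\|)$ we get $\Phi(x)\ge\sum_id(x,X_i)$. Thus $\Phi\ge0$, and every zero of $\Phi$ is feasible and hence optimal.

Put $a_k=1+\mathbf E\|x_k-x^*\|^2$. Taking expectations in (5) shows inductively that $a_k$ is finite and that $a_{k+1}\le(1+c\alpha_k^2)a_k$ for a constant $c$. Hence $a_k$ and $\mathbf E\|g_k\|^2$ are bounded, and the proof of Theorem 1 applies. □

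A multiplier condition at a single solution also appears in [10], for a stochastic proximal gradient method. There the sampled subdifferentials must share a domain, which excludes projections onto different sets.

### 5.2. SVM and Network Consensus

The two experiments in [1] concern a hard-margin SVM and a least-squares consensus problem. Both objectives are quadratic, so neither satisfies Assumption 1(a). However, their gradients grow linearly and their constraints are linear, so multipliers exist at every solution. Corollary 1 therefore gives almost sure convergence of Algorithm 1 for the SVM with separable data and for consensus on a connected network.

## 6. CONCLUSION

A projection onto a sampled constraint satisfies the estimate of a distance-penalty step with arbitrary weight. Once the weight makes the penalty exact, feasibility and optimality are measured by a single nonnegative function. The convergence theorem of [1] then follows from one telescoping sum, applied to a large ball and to a small one.
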